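# Optimal Total Error for Dissipativity Learning in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

This work determines how accurately a dissipation inequality can be learned from $m$ sampled transitions of an unknown nonlinear system. Ye and Tang bounded the total error of a kernel method by a quantity that decays no faster than $m^{-1/6}$, with exceptions on a set of small probability. We give a finite convex program whose certificate holds at every state and input. For incrementally stable systems, if the squared $\mathcal L_2$-gain may be overestimated by $\eta$, its total error is governed by
$$\mathcal E(\eta)=\max_w\frac{p(w)^2-\eta^2|w|^2}{\eta+\max p},$$
where $p$ is the power function of the samples. For every set of sample locations and state dimension at least two, no method does better in the worst case, up to constant factors in the error and in $\eta$. In particular, the total error can be made exactly zero. For dynamics of smoothness $\tau>1$ in $d$ variables, the optimal excess in the squared gain is then of order $m^{-(\tau-1)/d}$ with random samples and $m^{-\tau/d}$ with graded samples. For a Gaussian-type kernel it is $\exp(-\Theta(m^{1/d}\log m))$. If only a bounded storage function is assumed, the program remains consistent, and the optimal total error under finite smoothness is of order $1/\log m$.

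## 1 Introduction

Dissipativity [1] expresses stability and performance through one inequality between a storage function and a supply rate. Learning this inequality from data has therefore been proposed as a basis for control [2]. Ye and Tang [3] represented both functions by Hilbert–Schmidt operators on a reproducing kernel Hilbert space (RKHS) and fitted them with a one-class support vector machine (OC-SVM). Their main result [3, Theorem 5] bounds the *total error*, the constant that must be added to the supply rate $\alpha|u|^2-|y|^2$. The bound consists of a regression term, of order at best $m^{-1/6}$, and a term that controls the probability of a violation.

A bound of this kind leaves three questions open. Can the inequality be guaranteed everywhere and without error, as an $\mathcal L_2$-gain bound requires? How far is the learned $\alpha$ from the true squared gain? Which rates are optimal?

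The closest later work is [4], which uses a linear–radial kernel so that the storage function vanishes quadratically at the equilibrium. It bounds the violation at the samples by $O(m^{-1/3})|(x,u)|^2$ and derives a pointwise bound scaled by the distance to the equilibrium. The inequality remains approximate, and the existence of a storage function of kernel form is left open [4, Remark 3]. Set membership methods [5], [6] enclose the unknown dynamics in a data-based envelope, and [6] obtains rigorous sufficient conditions for dissipativity in this way. Interpolation errors proportional to the distance from the equilibrium are used for stability in [7], [8]. Sample complexity in the input–output setting, without state measurements, is studied in [9], [10]. To our knowledge, no earlier work gives matching upper and lower bounds on the total error of a learned storage function.

This work answers the three questions. We first show that, for the Gaussian kernel, the estimator of [3] itself has total error $m^{-1}$ up to logarithms, in the sense used there. We then prove the pointwise bounds announced above and their optimality. The pointwise results assume noise-free samples and a known norm bound on the dynamics; a Lipschitz constant is one such bound.

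Several ingredients are borrowed: the available storage [1], the linear–radial kernel [4], envelopes [5], [6], proportional error bounds [7], and power functions [11]. Treating model error as an extra input is standard in robust control, and arguing with two indistinguishable systems is standard in optimal recovery. Smoothing of storage functions in continuous time is studied in [12].

Section 2 defines the total error and Section 3 presents the learning problem. Section 4 states and proves the main theorems. Section 5 evaluates the bounds for specific kernels, and Section 6 concludes.

*Notations.* The Euclidean norm is $|\cdot|$, the $\ell_2$ norm of a sequence is $\|\cdot\|$, and the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. We write $t_+=\max(t,0)$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Subscripts denote time and superscripts enumerate samples.

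## 2 Dissipative Systems

We study the system
$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t)\in\mathbb R^{n_y}.$$
The state and input sets $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal U\subset\mathbb R^{n_u}$ are compact, contain the origin in their interiors, and are scaled to lie in the closed unit balls. Put $w=(x,u)$, $\mathcal W=\mathcal X\times\mathcal U$, $d=n_x+n_u$ and $F=(f,h)$. Throughout, $f(\mathcal W)\subset\mathcal X$ and $F(0)=0$. The data are $(w^i,F(w^i))$ for $1\le i\le m$, and we set $w^0=0$.

For a transition $\zeta=(x,u,x^+,y)$, let
$$G_{V,\alpha}(\zeta)=V(x^+)-V(x)+|y|^2-\alpha|u|^2 .$$

**Definition 1.** The *total error* of $(V,\alpha)$ is
$$\operatorname{err}_F(V,\alpha)=\sup_{w\in\mathcal W}G_{V,\alpha}(w,F(w))\ \ge 0.$$
A function $V\ge0$ with $V(0)=0$ is a *storage function of level* $\alpha\ge 0$ if $\operatorname{err}_F(V,\alpha)=0$.

In [3], a learned supply rate $s$ satisfies $V(x^+)-V(x)\le s(y,u)\le\alpha|u|^2-|y|^2+\bar\epsilon$ with high probability. Definition 1 eliminates $s$ and allows no exceptions.

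If $V\ge0$, $V(0)=0$ and the total error is $\bar\epsilon$, then trajectories from the origin satisfy
$$\sum_{t<T}|y_t|^2\le\alpha\sum_{t<T}|u_t|^2+T\bar\epsilon .$$
The squared $\mathcal L_2$-gain $\alpha^*$ is the least $\alpha$ for which this always holds with $\bar\epsilon=0$.

Let $\beta_t$ be the supremum, over input sequences, of the Lipschitz constant of $x_0\mapsto x_t$. Put $\Lambda_T=\sum_{t<T}\beta_t\ge1$. We call the system *incrementally stable* if $\Lambda_\infty<\infty$. We call it *exponentially stable* if, for some $t_0$, every trajectory with zero input satisfies $|x_{t_0}|\le|x_0|/2$. The first property implies the second, with $t_0\le2\Lambda_\infty$.

## 3 Dissipativity Learning in RKHS

### 3.1 Reproducing Kernel Hilbert Spaces

**Assumption 1.** $\mathcal H$ is a normed space of functions on $\mathcal W$ with $|g(w)-g(w')|\le\|g\|_{\mathcal H}|w-w'|$. Every component of $F$ has norm at most a known $R\ge1$.

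The main example is the RKHS of a suitably scaled $C^2$ kernel. The space of all Lipschitz functions is also allowed, so every Lipschitz system is covered. Note that $F$ has Lipschitz constant at most $\ell=R\sqrt{n_x+n_y}$.

**Definition 2.** The *power function* of the samples is
$$p(w)=\sup\{|g(w)|:\ \|g\|_{\mathcal H}\le1,\ g(w^0)=\dots=g(w^m)=0\}.$$
We call the functions $g$ in this supremum *invisible*. Further,
$$\bar p=\max_{\mathcal W}p,\qquad \eta_*=\sup_{w\ne0}\frac{p(w)}{|w|},\qquad \mathcal E(\eta)=\max_{w\in\mathcal W}\frac{p(w)^2-\eta^2|w|^2}{\eta+\bar p},$$
with the convention $0/0=0$.

The function $p$ is 1-Lipschitz and $p(w)\le|w|$. For an RKHS with kernel $K$,
$$p(w)^2=K(w,w)-\mathbf k(w)^{\sf T}\mathbf K^\dagger\mathbf k(w),$$
where $\mathbf K=[K(w^i,w^j)]$ and $\mathbf k(w)=[K(w^i,w)]$. The function $\mathcal E$ is nonincreasing, $\mathcal E(0)=\bar p$, and $\mathcal E(\eta)=0$ if and only if $\eta\ge\eta_*$.

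We use two known facts.

**(F1)** Let $\mathcal V$ be a linear space of measurable functions of dimension at most $D\le m$, and let the samples be independent with law $\mathbb P$. With probability at least $1-\delta$, every $g\in\mathcal V$ that is nonpositive at all samples satisfies
$$\mathbb P[g>0]\le\frac2m\Big(D\log_2\frac{2\mathrm em}{D}+\log_2\frac2\delta\Big).$$
This is the bound of [13], applied to a class of VC dimension at most $D$ [14].

**(F2)** If $g$ lies in the unit ball of a Gaussian RKHS and $\pi$ is its Taylor polynomial of degree $j-1$ at the origin, then $|g(w)-\pi(w)|\le C^j|w|^j/\sqrt{j!}$. Indeed, the reproducing property bounds the directional derivatives of order $j$ by $C^j\sqrt{j!}$.

### 3.2 OC-SVM on the Samples

The reference functions in the finite program of [3] interpolate $|y|^2$ and $|u|^2$ at the data. Hence every feasible point of that program has $G_{V,\alpha}\le0$ at all sampled transitions. This property alone improves the bound of [3].

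**Proposition 1.** Let $\phi$ be the feature map of a Gaussian kernel on $\mathcal X$, let $F$ be measurable, and let $m\ge2$ samples be independent with any law $\mathbb P$. With probability at least $1-\delta$, every $V(x)=\langle\phi(x),P\phi(x)\rangle$ and $\alpha$ with $G_{V,\alpha}\le0$ at the sampled transitions satisfy
$$\mathbb P\Big[G_{V,\alpha}(w,F(w))>\frac{\|P\|_{\rm HS}}m\Big]\le C\,\frac{(\log m)^{n_x+1}+\log(1/\delta)}m .$$
Here $C$ depends only on $n_x$ and the bandwidth.

*Proof.* The function $V$ has norm at most $\|P\|_{\rm HS}$ in the RKHS of the squared kernel, which is again Gaussian. By (F2) with $j=\lceil C\log m\rceil$, a polynomial $\pi$ of degree below $j$ satisfies $|V-\pi|\le\|P\|_{\rm HS}/(4m)$ on $\mathcal X$.

Put $g(w)=G_{\pi,\alpha}(w,F(w))-\|P\|_{\rm HS}/(2m)$. This function is nonpositive at the samples and positive on the event in question. It lies in a fixed space of dimension at most $j^{n_x}+3$. Apply (F1); if this dimension exceeds $m$, the claim is trivial. ∎

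The Gaussian regression bound in [3] has order $m^{-1/(3d'+6)}$ for $d'$ regression variables. Proposition 1 replaces it by a nearly $1/m$ bound for the same estimator. It still permits violations, which the next program removes.

### 3.3 The Finite-dimensional Optimization

Choose from the data a map $\hat F$ that agrees with $F$ at $w^0,\dots,w^m$ and whose components have norm at most $R$. In an RKHS, the kernel interpolant is such a map. Since $|F-\hat F|\le2\ell p$, all true transitions lie in
$$\mathcal Z=\{(w,x^+,y):\ w\in\mathcal W,\ x^+\in\mathcal X,\ |(x^+,y)-\hat F(w)|\le2\ell p(w)\}.$$
For $\zeta\in\mathcal Z$, with residual $e=(x^+,y)-F(w)$, we have
$$|e|\le4\ell p(w),\qquad |(x^+,y)|\le5\ell|w|,\qquad|\zeta|\le6\ell|w|.\tag{1}$$

Let $k(x,x')=\exp(-|x-x'|^2/2)$, with feature map $\phi$. Then $\|\phi(x)\|=1$ and $\|\phi(x)-\phi(x')\|\le|x-x'|$. As in [4], we use the feature $\psi(x)=x\otimes\phi(x)$ and storage functions $V_P(x)=\langle\psi(x),P\psi(x)\rangle$.

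Fix a dense sequence of distinct points $\xi_1,\xi_2,\dots$ in $\mathcal X$. At resolution $N$, the operator $P$ is given by a matrix $\Theta\succeq0$ through
$$V_P(x)=\mathbf v(x)^{\sf T}\Theta\mathbf v(x),\qquad\|P\|_{\rm HS}^2=\operatorname{tr}(\Theta\Psi\Theta\Psi),$$
where $\mathbf v(x)=x\otimes[k(\xi_i,x)]_{i\le N}$ and $\Psi=I\otimes[k(\xi_i,\xi_j)]_{i,j\le N}$.

On $\mathcal Z\setminus\{0\}$, use the metric
$$\mathsf d(\zeta,\zeta')=|\zeta-\zeta'|+\big|\zeta/|\zeta|-\zeta'/|\zeta'|\big|.$$
The map $\zeta\mapsto(\zeta,\zeta/|\zeta|)$ has bounded image, so there is a finite $1/N$-net $\mathcal Z_N\subset\mathcal Z\setminus\{0\}$. It requires no further measurements. The angular term is what lets finitely many constraints control a whole neighbourhood of the equilibrium.

For a prescribed $\bar\epsilon\ge0$, the learning problem is the convex program
$$\begin{aligned}\min_{\Theta\succeq0,\ \alpha\ge0}\quad&\alpha\\
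\text{s.t.}\quad&\|P\|_{\rm HS}\le N,\\
&\frac{G_{V_P,\alpha}(\zeta)}{|\zeta|^2}+\frac{4(1+\alpha+\|P\|_{\rm HS})}N\le\frac{\bar\epsilon}{(|\zeta|+1/N)^2},\qquad\zeta\in\mathcal Z_N.\end{aligned}\tag{2}$$
When it is feasible, its minimum is attained, and we denote a solution by $(\hat V,\hat\alpha)$.

**Proposition 2.** Under Assumption 1, every feasible point of (2), for any $N$, satisfies $\operatorname{err}_F(V_P,\alpha)\le\bar\epsilon$.

*Proof.* We have $V_P(x)/|\zeta|^2=\langle a,Pa\rangle$ with $a=(x/|\zeta|)\otimes\phi(x)$. The vector $a$ has norm at most one and is 1-Lipschitz for $\mathsf d$. The same holds with $x^+$ in place of $x$. Thus $G_{V_P,\alpha}(\zeta)/|\zeta|^2$ has Lipschitz constant at most $4\|P\|_{\rm HS}+2+2\alpha$.

Given $\zeta\in\mathcal Z\setminus\{0\}$, take $\zeta'\in\mathcal Z_N$ within distance $1/N$. Then
$$G_{V_P,\alpha}(\zeta)/|\zeta|^2\le\bar\epsilon/(|\zeta'|+1/N)^2\le\bar\epsilon/|\zeta|^2 .$$
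Finally, $G_{V_P,\alpha}(0)=0$. ∎

Call $V$ *regular* if it is continuous, positive off the origin, and equal to $x^{\sf T}Qx+o(|x|^2)$ at the origin for some $Q\succ0$.

**Proposition 3.** Let $\alpha\ge0$. Program (2) is feasible with $\hat\alpha\le\alpha$ for all large $N$ in each of the following cases.

1. There are a regular $V$ and $\nu>0$ with $G_{V,\alpha}\le\bar\epsilon-\nu|w|^2$ on $\mathcal Z$.
2. There is a continuous $V\ge0$ with $V(0)=0$ and $\sup_{\mathcal Z}G_{V,\alpha}<\bar\epsilon$.

*Proof.* In case 1, the function $\sigma=(V/x^{\sf T}Qx)^{1/2}$, with $\sigma(0)=1$, is continuous. The Gaussian RKHS is dense in $C(\mathcal X)$ [15, Ch. 4], so $\sigma$ is a uniform limit of finite sums $\hat\sigma=\sum_i a_ik(\xi_i,\cdot)$. The matrix $\Theta=Q\otimes aa^{\sf T}$ gives $V_P=\hat\sigma^2\,x^{\sf T}Qx$. Hence $\sup|V_P-V|/|x|^2$ can be made arbitrarily small.

By (1), we obtain a fixed $P$ and $\nu'>0$ with $G_{V_P,\alpha}\le\bar\epsilon-\nu'|\zeta|^2$ on $\mathcal Z$. With $M=1+\|P\|_{\rm HS}+\nu'$, it follows that
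$$G_{V_P,\alpha}(\zeta)/|\zeta|^2+\nu'\le\min\{M,\bar\epsilon/|\zeta|^2\}.$$
The function $t\mapsto\min\{M,\bar\epsilon/t^2\}$ is uniformly continuous on $(0,\infty)$. For large $N$, the right side is therefore at most $\bar\epsilon/(|\zeta|+1/N)^2+\nu'/2$, and all constraints hold.

In case 2, let $3\iota=\bar\epsilon-\sup_{\mathcal Z}G_{V,\alpha}$. The function $\tilde V=(V-\iota)_++\iota|x|^2$ is regular and within $\iota$ of $V$. So $G_{\tilde V,\alpha}\le\bar\epsilon-\iota\le\bar\epsilon-\iota|w|^2/2$, and case 1 applies. ∎

## 4 Error Analysis for Learning in RKHS

**Assumption 2.** One of the following holds.

- **(a)** The system is incrementally stable, and $\alpha^\circ=\alpha^*$ is its squared gain.
- **(b)** The system is exponentially stable and has a storage function of level $\alpha^\circ$ whose square root is $L$-Lipschitz.

Case (a) assumes nothing about storage functions. There $\alpha^*$ is finite, because $|x_t|\le\ell\sum_{k<t}\beta_{t-1-k}|u_k|$ when $x_0=0$. In case (b), every $V_P$ with $P\succeq0$ has the required regularity.

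**Theorem 1 (total error).** Let Assumptions 1 and 2 hold. There are $C,\eta_0>0$, depending only on $\ell$, $\alpha^\circ$, and $\Lambda_\infty$ or $(t_0,L)$, such that the following holds for every data set and every $\eta\in[0,\eta_0]$. If $\bar\epsilon>C\,\mathcal E(\eta)$, then for all large $N$ program (2) is feasible and
$$\operatorname{err}_F(\hat V,\hat\alpha)\le\bar\epsilon,\qquad\hat\alpha\le\alpha^\circ+C\eta .$$
If $F$ is differentiable at the origin, $\eta>0$ and $\eta\ge\eta_*$, the same holds with $\bar\epsilon=0$. In that case $\hat V$ is a storage function of the true system and $\alpha^*\le\hat\alpha\le\alpha^\circ+C\eta$.

**Theorem 2 (optimality).** Let $\mathcal X,\mathcal U$ be the unit balls and $n_x\ge2$. Suppose that $\mathcal H$ contains the linear functions and that $R$ exceeds a constant depending only on $\mathcal H$. For any sample locations and any $\eta\ge0$, there are systems $F_0,F_1$ that satisfy Assumption 1, have $\Lambda_\infty\le4/3$ and produce the same data, such that $\alpha^*(F_0)=1$ and
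$$\max_{j=0,1}\operatorname{err}_{F_j}(V,\alpha)\ge\frac{\mathcal E(\eta)}{64}$$
for every function $V:\mathcal X\to\mathbb R$ and every $\alpha\le1+\eta/128$.

No learner can distinguish $F_0$ from $F_1$. Hence Theorem 1 is optimal up to constants, and the least gain excess of an error-free certificate is of order $\eta_*$ whenever $\eta_*\le\eta_0$ and the dynamics are differentiable.

The next theorem drops Assumption 2. Put $\tilde p=\max_{|w|\le1/2}p(w)$.

**Theorem 3 (general dissipative systems).**

1. Let Assumption 1 hold, and let $V^*\le B$ be a storage function of level $\alpha^\circ$, possibly discontinuous. If
$$\bar\epsilon>\inf_{T\ge1}\Big\{\frac BT+48\ell^3\Lambda_T\,\bar p\Big\},\tag{3}$$
then for all large $N$ program (2) is feasible, with total error at most $\bar\epsilon$ and $\hat\alpha\le\alpha^\circ$. The infimum is $O(1/\log(1/\bar p))$ as $\bar p\to0$. If $V^*$ is $L$-Lipschitz, it suffices that $\bar\epsilon>4\ell(L+9\ell)\bar p$.
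2. In the setting of Theorem 2, suppose that $\mathcal H$ contains the polynomials of degree at most 11 and that $\tilde p>0$. There are exponentially stable systems $F_0,F_1$ that satisfy Assumption 1, obey $|y|\le2|u|$ and produce the same data. The system $F_0$ has a storage function $V^*\le1$ of level 1. For an absolute constant $c>0$ and all $V,\alpha$,
$$\max_{j=0,1}\operatorname{err}_{F_j}(V,\alpha)+(\alpha-1)_+\ge\frac c{\log(1/\tilde p)} .$$

Section 4.1 proves part 1 of Theorem 3, Section 4.2 proves Theorem 1, and Section 4.3 proves the lower bounds. The bounds $\operatorname{err}_F\le\bar\epsilon$ always come from Proposition 2.

**Remark 1.** The resolution $N$ affects computation only. It can be chosen from the data and the constants of the class. Among the systems in the class that fit the data, take one whose level is within $\iota$ of the infimum, and use its $N$. Program (2) is the same for all these systems, so this choice adds at most $\iota$ to the bound on $\hat\alpha$. Since $|u|\le1$, this arbitrarily small loss can instead be charged to $\bar\epsilon$.

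### 4.1 Error without Gain Excess

Let $V$ be $L$-Lipschitz. For $\zeta\in\mathcal Z$, (1) gives $|y|+|h(w)|\le6\sqrt2\,\ell\le9\ell$. Comparing $\zeta$ with $(w,F(w))$ yields
$$\sup_{\mathcal Z}G_{V,\alpha}\le\operatorname{err}_F(V,\alpha)+4\ell(L+9\ell)\bar p .\tag{4}$$

*Proof of Theorem 3, part 1.* For Lipschitz $V^*$, apply (4) and Proposition 3.

For general $V^*$ we average finite-horizon values, a familiar device in average-cost control. Let $V_0=0$ and
$$V_t(x)=\max_{u_0,\dots,u_{t-1}}\ \sum_{k<t}\big(|y_k|^2-\alpha^\circ|u_k|^2\big),\qquad x_0=x .$$
Zero input gives $V_t\ge0$, and the dissipation inequality gives $V_t\le V^*$. Thus $V_t(0)=0$ and $V_t\le B$. Since $|h|^2$ is $3\ell^2$-Lipschitz, $V_t$ is $3\ell^2\Lambda_t$-Lipschitz. Prepending one step to a trajectory shows that
$$V_t(f(w))+|h(w)|^2-\alpha^\circ|u|^2\le V_{t+1}(x).\tag{5}$$

Averaging (5) over $t<T$, we find that $V=T^{-1}\sum_{t<T}V_t$ has $\operatorname{err}_F(V,\alpha^\circ)\le B/T$. By (4),
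$$\sup_{\mathcal Z}G_{V,\alpha^\circ}\le B/T+48\ell^3\Lambda_T\bar p,$$
and Proposition 3 applies. Finally, $\Lambda_T\le(2\ell)^T$, so $T=\lfloor\log(1/\bar p)/(2\log2\ell)\rfloor$ gives the logarithmic bound. ∎

Under Assumption 2 there is always a Lipschitz storage function of level $\alpha^\circ$. In case (b), the given one is $2L^2$-Lipschitz. In case (a), $V_t(0)=0$ by the definition of $\alpha^*$. Hence $\sup_tV_t$ is finite and $3\ell^2\Lambda_\infty$-Lipschitz, and it is a storage function by (5).

### 4.2 Error with Gain Excess

A *path* is any square-summable sequence $\mathbf z=(x_t,u_t,y_t)_{t\ge0}$ in $\mathcal W\times\mathbb R^{n_y}$. It need not obey the dynamics. Put
$$e_t=(x_{t+1},y_t)-F(w_t),\qquad D^2=|x_0|^2+\|e\|^2 .$$

**Proposition 4.** Under Assumptions 1 and 2, there is $C_0$, depending only on the constants named in Theorem 1, such that all paths and all $\eta\in(0,1]$ satisfy
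$$\|\mathbf z\|^2\le C_0(\|u\|^2+D^2),\qquad\|y\|^2\le(\alpha^\circ+\eta)\|u\|^2+\frac{C_0}\eta D^2 .\tag{6}$$

*Proof.* Comparison with the zero-input trajectory started at $x_t$ gives
$$|x_{t+t_0}|\le\tfrac12|x_t|+C\sum_{k=t}^{t+t_0-1}(|u_k|+|e_k|).$$
The first $t_0$ states are bounded by $C(\|u\|+D)$. Hence $\|x\|\le\frac12\|x\|+C(\|u\|+D)$. Together with $\|y\|\le\ell\|w\|+\|e\|$, this proves the first inequality.

For the second, it suffices by the arithmetic–geometric mean inequality to show that
$$\|y\|^2\le\alpha^\circ\|u\|^2+CD(\|u\|+D).\tag{7}$$

In case (a), let $(\bar x,\bar y)$ be the true trajectory from the origin with input $u$. Removing the residuals one at a time gives
$$|x_t-\bar x_t|\le\beta_t|x_0|+\sum_{k<t}\beta_{t-1-k}|e_k| .$$
Young's convolution inequality yields $\|x-\bar x\|\le\Lambda_\infty D$. Therefore $\|y\|\le\sqrt{\alpha^*}\|u\|+(\ell\Lambda_\infty+1)D$, which implies (7).

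In case (b), the storage function satisfies $|V^*(x)-V^*(x')|\le L^2|x-x'|(|x|+|x'|)$. Hence
$$G_{V^*,\alpha^\circ}(w_t,x_{t+1},y_t)\le(L^2+1)|e_t|(2\ell|w_t|+|e_t|).$$
Sum over $t$, and use $0\le V^*(x)\le L^2|x|^2$ and the first inequality, to obtain (7). ∎

*Proof of Theorem 1.* Suppose first that $\eta\le\bar p/2$. Evaluating at a maximizer of $p$ and using $|w|^2\le2$ gives $\mathcal E(\eta)\ge\bar p/3$. The claim then follows from the Lipschitz case of Section 4.1.

Now let $\eta>\bar p/2$. This includes the case $\eta>0$, $\eta\ge\eta_*$, because $\eta_*\ge\bar p/\sqrt2$. By the definition of $\mathcal E$,
$$p(w)^2/\eta\le\eta|w|^2+3\mathcal E(\eta).\tag{8}$$
Set
$$C_1=32\ell^2C_0,\quad\eta_0=(C_1+2)^{-1/2},\quad\theta=(C_1+1)\eta,\quad\lambda=2C_0/\eta,$$
and $\alpha=\alpha^\circ+\eta+C_0(\theta+\eta)$. Define
$$J(\mathbf z)=\|y\|^2+\theta\|w\|^2-\alpha\|u\|^2-\lambda\|e\|^2,\qquad V(x)=\sup\{J(\mathbf z):x_0=x\}.$$

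*Step 1: bounds and continuity.* Since $\theta+\eta\le1/\eta$, (6) gives
$$J(\mathbf z)\le\lambda|x_0|^2-\eta\|\mathbf z\|^2 .\tag{9}$$
The true trajectory with zero input is a path, so $\theta|x|^2\le V(x)\le\lambda|x|^2$. By (9), only paths with $\|\mathbf z\|^2\le\lambda|x|^2/\eta$ matter in the supremum. Replacing $x_0=x$ by $x'$ in such a path changes only the terms at $t=0$, and changes them by $O(|x-x'|)$. Thus $V$ is continuous.

*Step 2: dissipation on $\mathcal Z$.* For $\zeta\in\mathcal Z$, prepend $(x,u,y)$ to a path that starts at $x^+$. Taking the supremum, and then using (1) and (8), gives
$$G_{V,\alpha}(\zeta)\le\lambda|e|^2-\theta|w|^2\le C_1\frac{p(w)^2}\eta-\theta|w|^2\le3C_1\mathcal E(\eta)-\eta|w|^2 .\tag{10}$$
Case 2 of Proposition 3 proves the claim for $\bar\epsilon>3C_1\mathcal E(\eta)$.

*Step 3: regularity at the origin.* Let $F$ be differentiable at $0$. Let $J_0$ be the bounded quadratic form on $\ell_2$ obtained from $J$ by replacing $F$ with its derivative at $0$. All sequences of small norm are paths, and $\sup_t|w_t|\le\|\mathbf z\|$. Consequently,
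$$J(\mathbf z)=J_0(\mathbf z)+o(\|\mathbf z\|^2).$$

By scaling, $J_0$ also satisfies (9), so it is uniformly negative definite on $\{x_0=0\}$. Its maximum over $\{x_0=x\}$ is therefore attained at a point that depends linearly on $x$. The maximal value is a quadratic form $x^{\sf T}Qx$.

Both suprema can be restricted to $\|\mathbf z\|=O(|x|)$. Hence $V(x)=x^{\sf T}Qx+o(|x|^2)$, and $Q\succeq\theta I$ by Step 1. Thus $V$ is regular. If $\eta\ge\eta_*$, then (10) and case 1 of Proposition 3 prove the claim for $\bar\epsilon=0$. ∎

**Remark 2.** On true transitions $e=0$, so the first inequality in (10) reads $G_{V,\alpha}\le-\theta|w|^2$, for any $\eta\in(0,\eta_0]$. Combine this with the approximation in Proposition 3. It follows that an incrementally stable Lipschitz system, differentiable at the origin, has a storage function $V_P$ with $P$ of rank $n_x$ at every level above $\alpha^*$. For these systems, the restriction to kernel quadratic forms discussed in [4, Remark 3] does not change the infimal level.

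### 4.3 Lower Bounds

Both proofs construct a closed cycle of states in which each step follows $F_0$ or $F_1$. The values of $V$ cancel along the cycle. If it has $T$ steps, then
$$T\max_j\operatorname{err}_{F_j}(V,\alpha)\ge\sum_t(|y_t|^2-|u_t|^2)-(\alpha-1)_+\sum_t|u_t|^2 .\tag{11}$$
Only the first output is used, and the others are zero. The system $F_0$ is polynomial with uniformly bounded coefficients, and $F_1-F_0$ is an invisible function times a vector of norm at most one. So the data agree, and Assumption 1 holds for a constant $R$ depending only on $\mathcal H$.

*Proof of Theorem 2.* We may assume $\mathcal E(\eta)>0$. Let $\gamma=(1-\bar p^2/16)^{1/2}$, so that $\gamma^2\ge7/8$. We first choose $\tilde w=(\tilde x,\tilde u)$ and $r\in(0,1]$ with
$$|\tilde x|\le\gamma,\qquad|\tilde w|^2\le2r^2,\qquad\eta r\le4p(\tilde w),\qquad\mathcal E(\eta)\le2r\,p(\tilde w).\tag{12}$$

- If $\eta\le2\bar p$, let $r=1$ and let $\tilde w$ be $\gamma$ times a maximizer of $p$. The scaling moves the point by at most $\sqrt2\,\bar p^2/16\le\bar p/8$. So $p(\tilde w)\ge\bar p/2$, and (12) follows from $\mathcal E\le\bar p$.
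- If $\eta>2\bar p$, let $\tilde w$ attain $\mathcal E(\eta)$ and let $r=p(\tilde w)/\eta$. Then $|\tilde w|<r<1/2$ and $\mathcal E(\eta)\le r\,p(\tilde w)$.

Choose an invisible $g$ with $g(\tilde w)\ge p(\tilde w)/2$. Choose unit vectors $a\perp b$ and $\omega$ with $\tilde x=|\tilde x|a$ and $\tilde u=|\tilde u|\omega$. Define
$$f_0=\gamma(\omega^{\sf T}u)\,a,\qquad f_1=f_0+\tfrac14g\,b,\qquad h_0=h_1=\omega^{\sf T}u+b^{\sf T}x .$$
Then $|f_j|^2\le\gamma^2+\bar p^2/16=1$. Each $f_j$ is $\frac14$-Lipschitz in $x$, so $\Lambda_\infty\le4/3$. From the origin, $F_0$ has output $\omega^{\sf T}u$, so $\alpha^*(F_0)=1$.

Apply the inputs $(|\tilde x|/\gamma)\omega$, $\tilde u$, $r\omega$, $0$, using $F_1$ in the second step only. The states are
$$0\ \to\ \tilde x\ \to\ \gamma|\tilde u|a+\tfrac14g(\tilde w)b\ \to\ \gamma ra\ \to\ 0 .$$
The quantity $|y|^2-|u|^2$ vanishes except in the third step, where it is at least $r\,p(\tilde w)/4$. The input energy is at most $\frac87|\tilde w|^2+r^2\le4r^2$. By (11) and (12),
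$$4\max_j\operatorname{err}_{F_j}(V,\alpha)\ge\frac{r\,p(\tilde w)}4-\frac{\eta r^2}{32}\ge\frac{r\,p(\tilde w)}8\ge\frac{\mathcal E(\eta)}{16}.\qquad∎$$

*Proof of Theorem 3, part 2.* Take $\tilde w=(\tilde x,\tilde u)$ with $|\tilde w|\le1/2$ and an invisible $g$ with $g(\tilde w)\ge\tilde p/2$. Choose unit vectors $b\perp\tilde x$ and $\omega$ with $\tilde u=-|\tilde u|\omega$. Write $z=b^{\sf T}x$ and $v=\omega^{\sf T}u$, and put
$$q=\frac{v^2(v+|\tilde u|)^2}{(1+|\tilde u|)^2},\qquad S(z)=z+\frac{z(1-2z^2)}5,\qquad A=\frac{z(1-2z)}5-36(1-q).$$
Then $0\le q\le v^2\le1$ and $|qA|\le10$. Also $q=1$ at $u=\omega$, and $q=0$ at $u=0$ and $u=\tilde u$. The map $S$ is odd and increasing on $[-1,1]$, with $S(1)=4/5$ and fixed point $\bar z=1/\sqrt2$. Define
$$f_0=v\tilde x+q\big(qS(z)-(1-q)\big)b,\qquad f_1=f_0+\tfrac1{25}g\,b,\qquad h_0=h_1=v\Big(1+\frac{qA}{10}\Big).$$
The coordinate $z^+=b^{\sf T}f_0$ satisfies $|z^+|\le q(1-q/5)\le4/5$. Hence $|f_j|^2\le\frac14+(\frac45+\frac{\sqrt2}{25})^2<1$. Moreover $|f_j(x,0)|\le|x|/25$ and $|y|\le2|u|$.

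*Step 1: a storage function for $F_0$.* Let $V^*(x)=\frac3{10}(\bar z-z)_+$ for $z>0$, and $V^*(x)=0$ for $z\le0$. We have
$$|y|^2-|u|^2\le\mu A,\qquad\mu=\frac{v^2q}{10}\Big(2+\frac{qA}{10}\Big)\in\Big[\frac{q^2}{10},\frac3{10}\Big].$$
If $z\le0$, then $A\le0$ and $z^+\le0$, so the dissipation inequality holds.

If $z>0$, then $z(1-2z)/5\le S(z)-z$, and therefore
$$\mu A\le\tfrac3{10}\Big[(S(z)-z)_+-3(1-q)\mathbf 1_{q>1/2}\Big].\tag{13}$$
Monotonicity of $S$ gives $(S(z)-z)_+=(\bar z-z)_+-(\bar z-S(z))_+$. For $q\le1/2$ we have $z^+\le0$, so $V^*(f_0)=0$. For $q>1/2$ we have $z^+\ge S(z)-3(1-q)$. In both cases the right side of (13) is at most $V^*(x)-V^*(f_0)$. Thus $V^*$ has level 1.

*Step 2: the cycle.* From the origin, the input $\omega$ leads to $\tilde x$ under $F_0$. The input $\tilde u$ under $F_1$ then gives $z=g(\tilde w)/25\in[\tilde p/50,1/50]$. Both steps have $|y|=|u|$.

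Now apply $\omega$ under $F_0$ as long as $z<1/4$. Each such step replaces $z$ by $S(z)\ge7z/6$, and has
$$|y|^2-|u|^2\ge z/50\ge(S(z)-z)/10 .$$
These steps contribute at least $(1/4-1/50)/10>1/50$ in total. Finally, the input $0$ returns the state to the origin with $y=0$. The cycle has $O(\log(1/\tilde p))$ steps, so (11) gives the claim. ∎

## 5 Rates for Specific Kernels

In this section $\mathcal X$ and $\mathcal U$ are the unit balls and $m$ is large. Constants may depend on $\mathcal H$, $d$, $\delta$ and the bounds on the sampling density.

### 5.1 Finite Smoothness

Let $C^\tau$ denote the Hölder space $C^{j,\tau-j}$ with $j=\lceil\tau\rceil-1$, so that $\tau=1$ means Lipschitz. Fix a smooth bump $0\le\chi\le1$ supported in the unit ball, with $\chi(0)=1$. We say that $\mathcal H$ has *order* $\tau\ge1$ if it embeds continuously in $C^\tau(\mathcal W)$ and $\|\chi((\cdot-w)/s)\|_{\mathcal H}\le Cs^{-\tau}$ for $w\in\mathcal W$ and $s\le1$. Examples are $C^\tau$ itself and, for noninteger $\tau>1$, the Sobolev space $H^{\tau+d/2}$, which is the RKHS of a Matérn kernel. Both contain all polynomials.

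**Corollary 1.** Let $\mathcal H$ have order $\tau$, and put $a_m=(\log m/m)^{\tau/d}$ and $b_m=m^{-(\tau-1)/d}$.

1. Let the samples be independent, with a density bounded above and away from zero on $\mathcal W$. For each $\eta$, with probability at least $1-\delta$, we have $\bar p\asymp\tilde p\asymp a_m$, $\eta_*\asymp b_m$, and
$$\mathcal E(\eta)\asymp\begin{cases}a_m,&0\le\eta\le a_m,\\[2pt] \dfrac1\eta\Big(\dfrac{\log(b_m/\eta)}m\Big)^{2\tau/d},&a_m\le\eta\le cb_m,\\[6pt] 0,&\eta\ge Cb_m.\end{cases}$$
2. If $\tau>1$, the infimum of $\eta_*$ over all sets of $m$ sample locations is of order $m^{-\tau/d}$.

*Proof.* We use two local estimates, standard in scattered data approximation [11].

*(i) If a ball of radius $s$ in $\mathcal W$ contains none of $w^0,\dots,w^m$, then $p\ge cs^\tau$ at its centre.* This follows by scaling $\chi$.

*(ii) There is $c_1>0$ with the following property. If $r\le1$, $s\le c_1r$, and every ball of radius $s$ in $r\mathcal W$ contains a sample, then $p(w)\le Cs^{\tau-1}\min\{s,|w|\}$ on $r\mathcal W$.*

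To prove (ii), fix points in the ball of radius $1/2$ that are unisolvent for polynomials of degree $\lceil\tau\rceil-1$. For small $c_1$, they remain uniformly unisolvent when each is moved by at most $c_1$. Let $w\in r\mathcal W$ and $t=s/c_1$. The set $(1-t/r)w+t\mathcal W$ contains $w$ and lies in $r\mathcal W$, so it contains samples that form a scaled copy of such a configuration. The Taylor polynomial at $w$ of an invisible $g$ is $O(s^\tau)$ at these samples. Hence $|g(w)|\le Cs^\tau$ and, if $\tau>1$, $|\nabla g(w)|\le Cs^{\tau-1}$. Integrating from the origin gives $|g(w)|\le Cs^{\tau-1}|w|$, which is immediate for $\tau=1$.

*Upper bounds in part 1.* For $j\ge1$ put $s_j=(Mj/m)^{1/d}$ and $r_j=\min\{1,2^js_1/c_1\}$, stopping at the first $j$ with $r_j=1$. Every ball of radius $s_j$ in $r_j\mathcal W$ contains one of at most $C2^{jd}$ fixed lattice cubes of volume $cs_j^d$. The probability that some such cube is empty is at most $\sum_jC2^{jd}\exp(-cMj)$, which is below $\delta/2$ for a large constant $M$.

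If none is empty, apply (ii) with the least $j$ such that $w\in r_j\mathcal W$. This gives
$$p(w)\le Cm^{-\tau/d}\min\{t,\log^{\tau/d}(2+t)\},\qquad t=m^{1/d}|w| .$$
Thus $\mathcal E\le\bar p\le Ca_m$ and $\eta_*\le Cb_m$. If $p(w)>\eta|w|$, then $t\le C(b_m/\eta)\log^{\tau/d}(2+t)$, so $\log(2+t)\le C\log(2+b_m/\eta)$. This proves the upper bound in the middle range.

*Lower bounds in part 1.* Let $t_1\le t\le m^{1/d}$, where $t_1$ is a large constant. The ball $|w|\le tm^{-1/d}/2$ contains at least $ct^d/\log t$ disjoint balls of radius $c_2(\log t/m)^{1/d}$ that avoid the origin. For small $c_2$, each is empty with probability at least $t^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some ball is empty with probability at least $1-\delta/6$. Then (i) gives a point with
$$|w|\le tm^{-1/d}/2,\qquad p(w)\ge c(\log t/m)^{\tau/d}.$$

The choice $t=m^{1/d}$ gives $\tilde p\ge ca_m$, and $t=t_1$ gives $\eta_*\ge cb_m$. For $a_m\le\eta\le b_m/t_1$, take $t=b_m/\eta$. Then $\eta|w|\le m^{-\tau/d}/2\le p(w)/2$, which gives the middle bound. The range $\eta\le a_m$ follows from $\mathcal E(\eta)\ge\mathcal E(a_m)$.

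*Part 2.* Fix a small $\eta>0$. For each $r=2^{-j}$, $j\ge0$, with $r\ge\eta^{1/(\tau-1)}$, place a grid in $r\mathcal W$ that satisfies (ii) with $s=c_1(\eta r)^{1/\tau}$. The total number of points is at most
$$C\eta^{-d/\tau}\sum_{j\ge0}2^{-jd(1-1/\tau)}\le C\eta^{-d/\tau}.$$
On each shell $r\mathcal W\setminus\frac r2\mathcal W$ we have $p\le Cs^\tau\le C\eta|w|$. On the innermost set we have $p\le Cs^{\tau-1}|w|\le C\eta|w|$. So $m$ points achieve $\eta_*\le Cm^{-\tau/d}$. Conversely, any $m$ points leave an empty ball of radius $cm^{-1/d}$, and (i) applies. ∎

With random samples, Theorem 3 now gives total error $O(a_m)$ whenever a Lipschitz storage function exists. It gives the optimal order $1/\log m$ when only a bounded one is assumed. Thus smoothness of the dynamics alone cannot yield a pointwise polynomial rate.

**Remark 3.** The systems in the lower bounds depend on the sample locations, as is appropriate for a certificate that must cover every system consistent with the data. For random samples, the pair in Theorem 2 can also be fixed in advance. Take for $g$ a bump of height $cm^{-\tau/d}$, vanishing at the origin and supported in the ball $|w|\le c'm^{-1/d}$. This ball contains no sample with probability at least $1/2$. The same cycle, with $\tilde w$ the centre of the bump and $r=\min\{1,g(\tilde w)/\eta\}$, gives the orders in Corollary 1 without their logarithms.

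### 5.2 Gaussian Kernel

Let $\mathcal H$ be the RKHS of a suitable multiple of $\exp(-|w-w'|^2/2)+(1+w^{\sf T}w')^{11}$. The polynomial term only ensures that $\mathcal H$ contains the systems of Section 4.3. Related one-dimensional interpolation estimates appear in [16].

**Corollary 2.** For independent samples with a bounded density, with probability at least $1-\delta$, each of $\tilde p$, $\bar p$ and $\eta_*$ equals $\exp(-\Theta(m^{1/d}\log m))$. The lower bound holds for all sample locations.

*Proof.* Since $\tilde p\le\bar p\le\sqrt2\,\eta_*$, it suffices to bound $\eta_*$ above and $\tilde p$ below.

Let $j=\lfloor cm^{1/d}\rfloor$, with $c$ so small that the bound in (F1) for polynomials of degree below $j$ is at most $1/4$. Let $g$ be invisible and let $\pi$ be its Taylor polynomial of degree $j-1$. The polynomial part of $g$ is reproduced exactly, so (F2) gives $|g(w)-\pi(w)|\le t|w|$ with $t=C^j/\sqrt{j!}$. Hence $|\pi|\le2t$ at the samples. By (F1) applied to $\pm\pi-2t$, the set $\mathcal S=\{w\in\mathcal W:|\pi(w)|\le2t\}$ has probability at least $1/2$. Its volume is therefore at least a constant.

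The inequality of Brudnyi and Ganzburg [17] states that, for a convex body $\mathcal W\subset\mathbb R^d$, a measurable subset $\mathcal S$ and a polynomial of degree at most $j$,
$$\sup_{\mathcal W}|\pi|\le\Big(\frac{4d\operatorname{vol}\mathcal W}{\operatorname{vol}\mathcal S}\Big)^j\sup_{\mathcal S}|\pi| .$$
Thus $\sup_{\mathcal W}|\pi|\le C^jt$. Since $\pi(0)=0$, Markov's polynomial inequality on lines through the origin gives $|\pi(w)|\le j^2C^jt|w|$. Hence $\eta_*\le C^j/\sqrt{j!}$.

Conversely, let $j=\lceil d(m+1)^{1/d}\rceil$. By counting dimensions, some polynomial $\pi=\sum_\nu c_\nu w^\nu$ of degree at most $j$ vanishes at $w^0,\dots,w^m$ and has $\max_{|w|\le1/2}|\pi|=1$. Repeated use of Markov's inequality on an inscribed cube gives $|c_\nu|\le j^{Cj}$. The functions $w^\nu\exp(-|w|^2/2)/\sqrt{\nu!}$ are orthonormal in the Gaussian RKHS [15, Ch. 4]. So $\pi\exp(-|w|^2/2)$ has norm at most $j^{Cj}$, and $\tilde p\ge j^{-Cj}$. ∎

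## 6 Conclusion

For incrementally stable systems, the power function of the samples determines the optimal trade-off between total error and gain excess, and one convex program in kernel Gram matrices attains it. Once the gain excess reaches the order of $\sup p(w)/|w|$, the learned inequality is exact and certifies the $\mathcal L_2$-gain. For general dissipative systems the same program converges at a logarithmic rate that cannot be improved.

These results concern the amount of data. We have not bounded the resolution $N$ or the size of the program, and the lower bounds require $n_x\ge2$. Stochastic measurement noise and adaptively chosen samples are not treated.
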